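\documentclass[12pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nc}{n_\mathrm{c}}
\newcommand{\td}{\tau_\mathrm{d}}
\newcommand{\tbs}{\tau_\mathrm{bs}}
\newcommand{\TDW}{\overline{T}_\mathrm{dw}}
\newcommand{\Jt}{\bar{J}}

\title{Order-Optimal Download Delay of Distributed Caching\\ Near Storage Capacity with Stale Node Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a file can be downloaded from mobile caching devices when the library fills a fraction $1-\eps$ of their usable storage. The devices are announced in a periodically updated list. A user learns that a listed device has left only by contacting it, and each contact costs a setup time $t_0$. The code is arbitrary, and the download protocol may adapt to which devices answer, but not to the content bits. We fix the cache size and the update interval, neglect departures during a download, and assume a large library, a slow base station, and moderately skewed popularity. We prove that the smallest average download delay is $\Theta(\td+t_0/\eps)$, where $\td$ is the time to transfer one file between devices. When the base station needs at least $t_0/\eps^6$ to send a file, every scheme that encodes the files separately, including maximum distance separable (MDS) coded caching, needs at least order $t_0/\eps^2$. The optimal order is attained by coupling the MDS codes of different files in a hierarchy. The converse rests on an entropy inequality that covers nonlinear and nonsystematic codes. For large alphabets and decoders that adapt to the erasure pattern, the same proofs show that $\Theta(1/\eps^2)$ queries on average are necessary and sufficient to decode one message symbol at a gap $\eps$ from erasure capacity, for any target failure probability in $(0,\eps]$.
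\end{abstract}

\section{Introduction}

Storing popular files close to the users relieves the base station (BS) and shortens downloads. The files can be kept in small cells \cite{Shan13,Bio15} or in the mobile devices themselves, which then serve each other over device-to-device (D2D) links \cite{Ped16,Ped17}. A user reaches only a random subset of the caches. For this reason, the cited works encode each file on its own with an erasure correcting code, usually a maximum distance separable (MDS) code.

Piemontese and Graell i Amat \cite{PiGr17} analyzed the download delay of such a system when devices enter and leave a cluster. In their model, the BS announces the available storage nodes every $\Delta$ time units, a user contacts them one after another, and an unsuccessful attempt takes time too. They found that, at a fixed rate, the delay improves with the dimension $k$ of the MDS code. A larger $k$ averages out the fluctuations in the number of available nodes, but it forces every download to involve $k$ nodes. This suggests two questions. How many contacts does a download need if the storage of the cluster is to be used efficiently? And do MDS codes give the smallest delay once each contact has a cost?

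Related questions have been studied under the name of locality. Locally decodable codes were defined for adversarial errors in \cite{KaTr00}. In \cite{MCW14}, it was shown that locality $\Theta(\log(1/\eps))$ is necessary and sufficient at a gap $\eps$ from erasure capacity, when one code symbol is lost and all the others can be read. In \cite{SaGr08}, a change of measure was used to bound the \emph{largest} decoding neighborhood over noisy channels, and this bound diverges as the error probability vanishes. The area theorem \cite{AKtB04} and the two-point bounds of \cite{RoPo19} limit how gracefully a \emph{systematic} code that operates close to capacity can degrade. The download delay, however, depends on the \emph{average} number of adaptive contacts, and a caching code need not be systematic. We know of no earlier bound of the right order in this setting.

In this paper, we answer both questions up to constant factors for nearly full caches, under the assumptions of Section~\ref{s:model} and Theorem~\ref{t:main}. Let the library fill a fraction $1-\eps$ of the storage that is still usable just before a list update. We show that, at that moment, every code needs order $1/\eps^2$ contacts or leaves order $\eps$ of the file to the BS. With a slow BS, this forces a delay of order $1/\eps$ setup times on average over the update interval. We then construct a linear code that needs order $1/\eps$ contacts on average, makes the BS traffic as small as desired, and downloads little more than one file's worth of data. Codes that treat the files separately cannot do this. They must be dimensioned for the stalest list, and to make the BS traffic negligible they need at least order $1/\eps^2$ contacts on average.

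The converse is the main technical contribution. As in \cite{SaGr08}, we compare the true system with one in which slightly more nodes have left. Counting bits shows only that a fraction of order $\eps$ of the files is then lost, which is too weak. We prove that a \emph{constant} fraction is lost, for any code. The reason is that a small set of lost files has a short description, and therefore cannot reveal much about which nodes are present. This use of short descriptions is in the spirit of Occam's razor bounds in learning theory \cite{BEHW87}. Our code belongs to the family of pyramid and hierarchical codes \cite{HCL07,DuBi08,SAK15}, and decoders that climb levels with rapidly decreasing probability are known from source coding \cite{VaTc20}. What we add is a choice of redundancy across the levels that meets the converse.

Section~\ref{s:model} describes the model and Section~\ref{s:delay} states the main theorem. Section~\ref{s:converse} contains the converse, Section~\ref{s:code} the construction, and Section~\ref{s:perfile} the bound for separately encoded files. Section~\ref{s:concl} concludes, and the remaining proofs are collected in the appendices.

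\textit{Notation.} We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$. A subset is \emph{$\pi$-random} if it contains each element independently with probability $\pi$. Entropies are in bits and divergences in nats. The relation $f=\Theta(g)$ means that $f/g$ lies between two positive constants.

\section{System Model}\label{s:model}

We consider a cell with $n$ storage nodes and focus on one cluster, which contains $\nc\le n$ of them on average. We set $\theta=\nc/n$.

\textit{Library and coding strategy.}
The cached library consists of $F$ independent, uniformly distributed files $W_1,\dots,W_F$ of $B$ bits each. File $i$ is requested with probability $z_i\ge\zeta/F$, for a constant $\zeta>0$. The Zipf law with exponent $0\le\sigma<1$ satisfies this with $\zeta=1-\sigma$. Each storage node holds at most $MB$ bits, where $M$ is a positive integer. These bits may be any function of the library. We call a code \emph{per-file} if each cache is a concatenation of fixed-length strings, each depending on one file only. MDS-coded caching with any allocation is per-file.

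\textit{Departures and list update.}
Every $\Delta$ time units the BS broadcasts the list $\Lambda$ of the storage nodes in the cluster, which is a $\theta$-random subset of $[n]$. Listed nodes leave independently at rate $\mu>0$, and new arrivals cannot be used before the next update. The \emph{age} $s$ of the list at the time of a request is uniform on $[0,\Delta]$. At age $s$, the set $S$ of available nodes is a $p_s$-random subset of $\Lambda$, where $p_s=e^{-\mu s}$.

\textit{Storage capacity.}
At age $s$, the available nodes can hold on average
\begin{equation}\nonumber
F_s=M\nc e^{-\mu s}
\end{equation}
files. A library larger than $F_\Delta$ therefore cannot be served at all ages without the BS. We assume $F<F_\Delta$ and define the gaps
\begin{equation}\label{e:gap}
\eps=1-\frac{F}{F_\Delta},\qquad \eps_s=1-\frac{F}{F_s}\le\eps+\mu(\Delta-s).
\end{equation}

\textit{Data delivery.}
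A node requesting file $i$ knows $s$ and $\Lambda$, but not $S$. It contacts listed nodes one at a time. A contact reveals whether the node is available and, if so, lets the requester download any function of its cache. At the end, the BS sends $\ell\le B$ bits, computed from the library and the history of the download, and the requester must recover $W_i$ exactly. The protocol may be randomized. Its decisions (whom to contact, when to stop, and the lengths of all messages) may depend on $i$, $s$, $\Lambda$, and on which contacts have succeeded, but not on the content of the files. Remark~\ref{r:content} removes the last restriction from the general converse for long files.

\textit{Delay.}
Each contact takes a setup time $t_0>0$, whether or not it succeeds. Transferring $B$ bits takes time $\td$ over a D2D link and $\tbs\ge\td$ from the BS. We write $R=\tbs/t_0$.

The setup time is an addition to the model of \cite{PiGr17}, where the duration of an attempt is proportional to the symbol size. In that work the requester also knows which listed nodes remain; we return to this case in Remark~\ref{r:informed}. Unlike \cite{PiGr17}, we assume that no node leaves during a download, that the D2D link is idle when the request arrives, and that the requester has no cache of its own.

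\section{Minimum Average Download Delay}\label{s:delay}

For a request for file $i$ at age $s$, let $L_i(s)$ be the expected number of contacts. Let $V_i(s)B$ and $\delta_i(s)B$ be the expected numbers of bits received from the storage nodes and from the BS, respectively. The average download delay is
\begin{equation}\nonumber
\TDW=\sum_{i=1}^F\frac{z_i}{\Delta}\int_0^\Delta\big(t_0L_i(s)+\td V_i(s)+\tbs\delta_i(s)\big)\,ds .
\end{equation}
We drop the index $i$ to denote the uniform average over the files, and use a bar for the average over $s$. Every download delivers at least $B$ bits in total, and $z_i\ge\zeta/F$. Hence
\begin{equation}\label{e:T}
\TDW\ge\td\qquad\text{and}\qquad\TDW\ge\zeta t_0\,(\bar L+R\bar\delta).
\end{equation}

\begin{Theorem}\label{t:main}
Consider the model of Section~\ref{s:model} with $M$, $\mu\Delta$, and $\zeta$ fixed. There is $\eps_0>0$ such that the following holds whenever
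\begin{equation}\nonumber
\eps\le\eps_0,\qquad R\ge\eps^{-3},\qquad F\ge2^{16}M\eps^{-2}\ln^3R,
\end{equation}
and $B$ is a multiple of an integer determined by the other parameters.
\begin{enumerate}
\item The minimum of $\TDW$ over all codes and protocols is
\begin{equation}\nonumber
\Theta\Big(\td+\frac{t_0}{\eps}\Big),
\end{equation}
and a linear code attains this order.
\item If $R\ge\eps^{-6}$, the minimum of $\TDW$ over per-file codes and all protocols is
\begin{equation}\nonumber
\Theta\Big(\td+\frac{t_0\ln R}{\eps^2}\Big),
\end{equation}
and MDS-coded caching attains this order.
\end{enumerate}
The implied constants and $\eps_0$ depend only on $M$, $\mu\Delta$, and $\zeta$. The lower bounds do not need the conditions on $F$ and $B$.
\end{Theorem}
\begin{proof}
Appendix~\ref{a:main} deduces the theorem from Theorems~\ref{t:conv}, \ref{t:ach}, and~\ref{t:perfile}.
\end{proof}

In particular, for large enough libraries the optimal delay stays bounded as the BS becomes arbitrarily slow, whereas the delay of the best per-file code does not.

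\section{Download With Arbitrary Codes}\label{s:converse}

For a set $A$ of nodes and files, let $\rho(A)$ be the joint entropy of the corresponding caches and files, divided by $B$, and let $\rho(A|A')=\rho(A\cup A')-\rho(A')$. If $A$ is random, $\rho(A)$ denotes this fixed set function evaluated at $A$. Apart from the chain rule and the fact that conditioning reduces entropy, the next two lemmas use only that
\begin{equation}\label{e:rho}
\rho(v)\le M\qquad\text{and}\qquad\rho(S|D)\le F-|D|
\end{equation}
for every node $v$, set of nodes $S$, and set of files $D$. The second inequality holds because the caches are functions of the library.

The first lemma shows that, given the available nodes and nearly all files, the missing nodes contain little further information. This remains true when the files are selected \emph{after} the available nodes are known.

\begin{Lemma}\label{l:occam}
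Let $S$ be a $\pi$-random set of nodes, $\pi>0$. Let $D$ be a random set of files with arbitrary dependence on $S$, and let $b=\E\{F-|D|\}$. For every $0<\kappa<1$,
\begin{equation}\nonumber
\E\Big\{\sum_{v\notin S}\rho(v|S\cup D)\Big\}\le\frac2\pi\Big[\Big(1+M\ln\frac1\kappa\Big)b+M\kappa F\Big].
\end{equation}
\end{Lemma}
\begin{proof}
Let $\xi_v$ be the indicator of $v\in S$. For a fixed set of files $d$, define
\begin{equation}\nonumber
y_v(d)=\frac1M\,\rho\big(v\,\big|\,(S\cap[v-1])\cup d\big)\in[0,1],\qquad
\Phi(d)=\sum_{v=1}^n\Big(\frac\pi2-\xi_v\Big)y_v(d).
\end{equation}
The value $y_v(d)$ is determined by $\xi_1,\dots,\xi_{v-1}$. For $y\in[0,1]$ we have $\E\{e^{-\xi_vy}\}=1-\pi(1-e^{-y})\le e^{-\pi y/2}$. Taking expectations over $\xi_n,\dots,\xi_1$ in turn gives $\E\{e^{\Phi(d)}\}\le1$. Bounding the term $d=D$ by the sum over all $d$, we obtain
\begin{equation}\nonumber
\E\big\{\kappa^{F-|D|}e^{\Phi(D)}\big\}\le\sum_d\kappa^{F-|d|}=(1+\kappa)^F\le e^{\kappa F}.
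\end{equation}
By Jensen's inequality, $\E\{\Phi(D)\}\le b\ln(1/\kappa)+\kappa F$. Moreover, the chain rule and \eqref{e:rho} give $M\sum_v\xi_vy_v(d)=\rho(S|d)\le F-|d|$ for all $S$ and $d$. Therefore
\begin{equation}\nonumber
\frac\pi2\,\E\Big\{\sum_{v=1}^nMy_v(D)\Big\}\le b+M\Big(b\ln\frac1\kappa+\kappa F\Big).
\end{equation}
The claim follows from $\rho(v|S\cup D)\le My_v(D)$.
\end{proof}

The second lemma shows that storage is wasted at density $\pi$ if nearly all files can already be decoded at a smaller density. For $0<\pi<1$, define the decreasing function
\begin{equation}\nonumber
\gamma(\pi)=\frac{1-\pi}{16\big(1+M\ln\frac{16M}{1-\pi}\big)}\,.
\end{equation}

\begin{Lemma}\label{l:waste}
Let $0<\pi<1$ and $0<\beta\le1/2$. Let $S$ be a $\pi$-random and $S'$ a $(1-\beta)\pi$-random set of nodes. Let $D$ be a random set of files with arbitrary dependence on $S'$, and let $b=\E\{F-|D|\}$. Then
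\begin{equation}\label{e:waste}
\E\{\rho(S)\}\le(1-\beta)\pi nM+\E\{\rho(D|S')\}+\frac\beta4\Big(F+\frac b{\gamma(\pi)}\Big).
\end{equation}
\end{Lemma}
\begin{proof}
Given $(S',D)$, put each node outside $S'$ into a set $Q$ independently with probability $r=\beta\pi/(1-(1-\beta)\pi)\le\beta\pi/(1-\pi)$. Then $S'\cup Q$ is $\pi$-random, and
\begin{equation}\nonumber
\rho(S'\cup Q)\le\rho(S')+\rho(D|S')+\sum_{v\in Q}\rho(v|S'\cup D).
\end{equation}
The first term has mean at most $(1-\beta)\pi nM$. For the last term, apply Lemma~\ref{l:occam} to $S'$, whose density is at least $\pi/2$, with $\kappa=(1-\pi)/(16M)$. Its mean is at most
\begin{equation}\nonumber
r\cdot\frac4\pi\cdot\frac{1-\pi}{16}\Big(\frac b{\gamma(\pi)}+F\Big)\le\frac\beta4\Big(F+\frac b{\gamma(\pi)}\Big).\qedhere
\end{equation}
\end{proof}

A protocol that makes few contacts cannot notice a small change in the density. Together with Lemma~\ref{l:waste}, this gives the converse.

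\begin{Theorem}\label{t:conv}
Consider any code and protocol in the model of Section~\ref{s:model}. Fix an age $s\in(0,\Delta]$ and a number $0<\gamma\le\gamma(\theta p_s)$. If $\eta=\eps_s+5\delta(s)/\gamma$ is smaller than $1/4$, then
\begin{equation}\label{e:conv}
L(s)\ge\frac{\gamma\,(e^{\mu s}-1)}{32\,\eta^2}.
\end{equation}
If the requester is instead told $S$ in advance, the same condition implies $L(s)\ge\gamma/(3\eta)$.
\end{Theorem}
\begin{proof}
Write $p=p_s$, $\pi=\theta p$, $L=L(s)$, and $\delta=\delta(s)$, and note that $\pi nM=F_s$. Run the protocol once for each file, with the same $\Lambda$ and $S$, and let $\ell_i$ be the number of bits that the BS sends for file $i$. Given $\Lambda$, $S$, and the random seed, $\ell_i$ is fixed and $W_i$ is a function of these bits and the caches in $S$. Hence $\rho(i|S)\le\ell_i/B$. Since $F\le\rho(S)+\sum_i\rho(i|S)$,
\begin{equation}\label{e:full}
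\E\{\rho(S)\}\ge(1-\delta)F\ge(1-\eps_s-\delta)F_s .
\end{equation}

Take any $\beta\in(2\eta,1/2]$, and choose $\lambda>4\delta/\gamma$ with $\eps_s+\delta+\lambda<\beta/2$. Let $S'$ be $(1-\beta)\pi$-random, and let $D$ be any random set of files such that $\rho(i|S')\le\lambda$ for all $i\in D$. We claim that
\begin{equation}\label{e:many}
b=\E\{F-|D|\}>\gamma F .
\end{equation}
Otherwise, \eqref{e:waste} and $\rho(D|S')\le\lambda F$ would give $\E\{\rho(S)\}\le(1-\beta/2+\lambda)F_s$, contradicting \eqref{e:full}.

Now let $S'$ be a $p'$-random subset of $\Lambda$, with $p'=(1-\beta)p$. Run the protocol for age $s$ on $(\Lambda,S')$, and let $D=\{i:\ell_i\le\lambda B\}$. Every subset of $\Lambda$ has positive probability in the true system, so the protocol is still correct, and \eqref{e:many} applies to this $D$.

For file $i$, let $P_i$ and $P_i'$ be the joint laws of the list, the seed, and the outcomes of the contacts under $p$ and $p'$, respectively. Each first contact to a node reveals a new independent Bernoulli variable. By the chain rule for divergence and the bound $\mathrm{KL}\le\chi^2$,
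\begin{equation}\nonumber
\mathrm{KL}(P_i\|P_i')\le L_i(s)\,\frac{(p-p')^2}{p'(1-p')}\le\frac{2\beta^2L_i(s)}{e^{\mu s}-1}.
\end{equation}
For every event $A$,
\begin{equation}\nonumber
\Big(\sqrt{P_i'(A)}-\sqrt{P_i(A)}\Big)^2\le\int\Big(\sqrt{dP_i'}-\sqrt{dP_i}\Big)^2\le\mathrm{KL}(P_i\|P_i'),
\end{equation}
and thus $P_i'(A)\le2P_i(A)+2\,\mathrm{KL}(P_i\|P_i')$. Take $A=\{\ell_i>\lambda B\}$, for which $P_i(A)\le\delta_i(s)/\lambda$, and average over $i$. With \eqref{e:many}, this yields
\begin{equation}\nonumber
\gamma<\frac bF\le\frac{2\delta}\lambda+\frac{4\beta^2L}{e^{\mu s}-1}\le\frac\gamma2+\frac{4\beta^2L}{e^{\mu s}-1}.
\end{equation}
Letting $\beta\downarrow2\eta$ proves \eqref{e:conv}.

If the requester knows $S$, run the protocol on $S$ and obtain $S'$ by deleting each node of $S$ independently with probability $\beta$. Let $D$ consist of the files for which $\ell_i\le\lambda B$ and no contacted node is deleted. Then \eqref{e:many} gives $\gamma<\delta/\lambda+\beta L\le\gamma/4+\beta L$. Letting $\beta\downarrow2\eta$, we get $L\ge3\gamma/(8\eta)\ge\gamma/(3\eta)$.
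\end{proof}

\begin{Remark}\label{r:content}
Suppose that the decisions of the protocol may also depend on the content. Fix $s$ and let $U$ be the random seeds. Let $\Gamma$ be the table that records, for every $i$ and every $S\subseteq\Lambda\subseteq[n]$, the value $\ell_i$ and the sequence of distinct nodes contacted. The pair $(U,\Gamma)$ is independent of the actual list and departures, and the entropy of $\Gamma$ given $U$ is at most $\nu FB$, where
\begin{equation}\nonumber
\nu=3^n\big(n\log_2(n+1)+\log_2(B+1)\big)/B .
\end{equation}
Given $(U,\Gamma)$, the contacts and the $\ell_i$ no longer depend on the content. Define $\rho$ by the conditional law of the library. It satisfies \eqref{e:rho} and $\rho(i|S)\le\ell_i/B$, and its value on the whole library is at least $(1-\nu)F$ on average. Since \eqref{e:waste} is linear, it can be averaged over $(U,\Gamma)$, and the proof above gives Theorem~\ref{t:conv} with $\eps_s+\nu$ in place of $\eps_s$. For fixed $n$, the correction $\nu$ vanishes as $B\to\infty$.
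\end{Remark}

\section{Download With Coupled MDS Codes}\label{s:code}

We give each file an MDS code whose dimension is slightly larger than the file. The additional dimensions carry information about other files. When the list is fresh, a file is decoded from its own symbols. As the list ages, the requester draws on larger and larger groups of files.

\textit{Parameters.}
Throughout this section we assume
\begin{equation}\label{e:cond}
\alpha\ge8,\qquad\eps\le(32\alpha)^{-3},\qquad0<\delta_0\le1/e,\qquad F\ge2^{16}M\eps^{-2}\ln^3(1/\delta_0).
\end{equation}
Each file is split into $k=\lceil\alpha/\eps\rceil$ symbols. Let $N_j=8^jk$, let $J$ be the smallest $j$ with $N_j\ge2^{10}/\eps^2$, and let $\Jt=J+\lceil\log_2\ln(1/\delta_0)\rceil$. Then $J\ge1$, $N_J<2^{13}/\eps^2$, and $MN_{\Jt}\le F$. Define
\begin{equation}\nonumber
g_0=\Big\lceil\sqrt{32\cdot2^Jk}\,\Big\rceil,\qquad
g_{j+1}=\begin{cases}2g_j,&j<J,\\4g_j,&j\ge J,\end{cases}\qquad K_j=N_j+g_j .
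\end{equation}
Let $u_j=g_j/N_j$ and $A_j=g_j^2/N_j$. Since $32\le A_J\le64$, we have
\begin{equation}\label{e:par}
A_j\ge32\cdot2^{|j-J|},\qquad u_J\le\eps/4,\qquad u_j=4^{J-j}u_J\quad(j\le J).
\end{equation}
The sequence $u_j$ is decreasing, and $u_0=(N_J/k)^{2/3}u_J\le32\eps^{1/3}\le1/\alpha$.

\textit{Encoding.}
Add all-zero files until their total number $F'$ is a multiple of $8^{\Jt}$. Then $F'\le F(1+1/k)$. Arrange the files as the leaves of complete $8$-ary trees of height $\Jt$. A vertex at height $j$ is called a level-$j$ \emph{group}. It carries a message of $K_j$ symbols from a finite field of characteristic two, and the message of each child is a linear function of the message of its parent. The message of a leaf is encoded with an $(n_1+k,K_0)$ MDS code, where $n_1=\lfloor nMk/F'\rfloor$. The first $k$ code symbols will be the file, and the other $n_1$ are stored.

Given a set of code symbols, define numbers $Y$ and $r$ for each group as follows. For a leaf, $Y$ is the number of its symbols in the set. For any other group, $Y$ is the sum of the values $r$ of its eight children. For a level-$j$ group, $r=\min\{Y,K_j\}$, and the group is \emph{complete} if $Y\ge K_j$.

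\begin{Lemma}\label{l:rank}
Over a sufficiently large field, the linear maps can be chosen so that, for every set of code symbols and every group, the symbols of the set that lie under the group have rank $r$ as linear functions of the message of the group.
\end{Lemma}
\begin{proof}
See Appendix~\ref{a:rank}.
\end{proof}

For the set consisting of the first $k$ symbols of every leaf, $r=N_j$ at level $j$. These symbols are therefore linearly independent functions of the root message. The encoder chooses the root message, as a linear function of the files, so that these symbols equal the files. By Lemma~\ref{l:rank}, a file can be decoded as soon as one of the groups containing it is complete.

\textit{Data allocation.}
The $F'n_1$ stored symbols are dealt to the nodes cyclically, one tree after another. Each node receives at most $Mk$ symbols of $B/k$ bits. Since $8^{\Jt}n_1\le nMN_{\Jt}/F'\le n$, the symbols of a tree lie on distinct nodes, so they are available independently. Let
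\begin{equation}\nonumber
x(s)=\tfrac12\big(\eps+\mu(\Delta-s)\big).
\end{equation}
We have $F_s/F\ge1+2x(s)$ and $(k-2)x(s)\ge2$. Hence the mean numbers of available and of listed symbols per leaf satisfy
\begin{equation}\label{e:mean}
n_1\theta p_s\ge(k-1)\frac{F_s}F-1\ge k\big(1+x(s)\big),\qquad n_1\theta\le2ke^{\mu\Delta}.
\end{equation}

\textit{Data delivery.}
In stage $0$, the requester contacts the listed nodes that hold symbols of its leaf, until it has $K_0$ symbols or has tried them all. If the level-$(j-1)$ group of the file is incomplete after stage $j-1$, then stage $j$ collects all available symbols under the seven siblings of that group. The requester stops at the first complete group. If the root is incomplete as well, the BS sends the file.

Let $j^*$ be the smallest $j$ with $2u_j\le x(s)$. By \eqref{e:par}, $j^*\le J$.

\begin{Lemma}\label{l:fail}
At age $s$, a level-$j$ group with $j^*\le j\le\Jt$ is incomplete, with respect to the available symbols, with probability at most $\exp(-2\cdot2^{|j-J|})$.
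\end{Lemma}
\begin{proof}
See Appendix~\ref{a:fail}.
\end{proof}

\begin{Theorem}\label{t:ach}
Assume \eqref{e:cond}, and let $B/k$ be a multiple of the number of bits in a field element. For every file $i$ and age $s$, the scheme above satisfies
\begin{equation}\nonumber
\delta_i(s)\le\delta_0,\qquad L_i(s)\le c\Big(\frac\alpha\eps+\frac1{\eps^{1/2}x(s)^{3/2}}\Big),\qquad
\bar L_i\le\frac{c\,\alpha}\eps,\qquad\bar V_i\le1+\frac c\alpha,
\end{equation}
where $c$ depends only on $\mu\Delta$.
\end{Theorem}
\begin{proof}
The bound on $\delta_i(s)$ is Lemma~\ref{l:fail} with $j=\Jt$. By \eqref{e:mean}, stage $0$ uses at most $2ke^{\mu\Delta}$ contacts on average. Whether stage $j\ge1$ is executed depends only on nodes other than those it contacts. Given that it is executed, it therefore uses at most $2e^{\mu\Delta}N_j$ contacts on average.

For $h\ge0$, stage $j^*+h+1$ is executed only if the groups of the file at levels $j^*$ and $j^*+h$ are both incomplete. We have $\max\{J-j^*,|j^*+h-J|\}\ge h/2$. By Lemma~\ref{l:fail}, the probability of this event is at most $\exp(-2^{J-j^*}-2^{h/2})$. Let $L^+(s)$ be the expected number of contacts after stage $0$. Then
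\begin{equation}\label{e:extra}
L^+(s)\le2e^{\mu\Delta}\Big(\sum_{j=1}^{j^*}N_j+N_{j^*}e^{-2^{J-j^*}}\sum_{h\ge0}8^{h+1}e^{-2^{h/2}}\Big),
\end{equation}
where the last series is an absolute constant.

If $j^*\ge1$, then $u_{j^*}>x(s)/8$, and the parenthesis in \eqref{e:extra} is at most a constant times
\begin{equation}\nonumber
N_{j^*}=N_J\,(u_J/u_{j^*})^{3/2}\le2^{13}\eps^{-2}\big(2\eps/x(s)\big)^{3/2}.
\end{equation}
If $j^*=0$, it is at most a constant times $ke^{-2^J}\le6k\,8^{-J}=6k^2/N_J\le\alpha^2\le1/\eps$. In both cases,
\begin{equation}\nonumber
L^+(s)\le c'\big(\eps^{-1}+\eps^{-1/2}x(s)^{-3/2}\big),
\end{equation}
with $c'$ depending only on $\mu\Delta$. This proves the bound on $L_i(s)$. Since
\begin{equation}\nonumber
\frac1\Delta\int_0^\Delta x(s)^{-3/2}\,ds\le\frac{2^{5/2}}{\mu\Delta\sqrt\eps},
\end{equation}
the average $\bar L^+$ is at most a constant times $1/\eps$, which gives the bound on $\bar L_i$. Finally, stage $0$ downloads at most $K_0$ symbols and each later contact at most one. Thus $\bar V_i\le1+u_0+\bar L^+/k\le1+c/\alpha$.
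\end{proof}

Restricting Theorems~\ref{t:conv} and~\ref{t:ach} to a single age gives a statement about erasure codes alone.

\begin{Corollary}\label{c:ldc}
Fix $0<p<1$. Encode $(1-\eps)pn$ message symbols into $n$ code symbols over the same alphabet of size $2^B$, and erase each code symbol independently with probability $1-p$. Consider decoders that either return a requested message symbol correctly or give up, and whose queries and stopping decisions adapt to the erasures seen. Let $\eps$ be sufficiently small and $0<\delta_0\le\eps$. If the decoder gives up with probability at most $\delta_0$, it makes at least $c_1/\eps^2$ queries on average for a uniformly chosen message symbol. Conversely, $c_2/\eps^2$ queries on average suffice for all large $n$ and suitable $B$. The constants $c_1,c_2>0$ depend only on $p$.
\end{Corollary}
\begin{proof}
Take $M=1$, $\theta=1$, and $s=\Delta$ with $e^{-\mu\Delta}=p$, and treat giving up as $\ell=B$. Theorem~\ref{t:conv} applies with $\eta\le(1+5/\gamma(p))\eps$. Theorem~\ref{t:ach} with $\alpha=8$ and $x(\Delta)=\eps/2$ gives the upper bound.
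\end{proof}

\section{Download With Per-File Codes}\label{s:perfile}

If a separately encoded file can usually be fetched from few nodes, much of it must be stored in large pieces. The available amount of the file then fluctuates, and for a stale list it falls short. The next theorem quantifies this for every allocation.

\begin{Theorem}\label{t:perfile}
Let $\eps\le\min\{\mu\Delta/2,\,e^{-\mu\Delta}/72\}$. Every per-file code and every protocol of Section~\ref{s:model} satisfy
\begin{equation}\label{e:perfile}
\bar\delta\ge\frac{\eps^3}{4\mu\Delta}\,e^{-c\,\eps^2\bar L},
\end{equation}
where $c>0$ depends only on $\mu\Delta$. This holds even if the requester is told $S$ in advance.
\end{Theorem}
\begin{proof}
See Appendix~\ref{a:perfile}.
\end{proof}

\begin{Remark}\label{r:informed}
Suppose that the requester knows which nodes remain, as in \cite{PiGr17}. Theorems~\ref{t:ach} and~\ref{t:perfile} still apply. Hence part 2 of Theorem~\ref{t:main} and the upper bound in part 1 are unchanged, and so is the advantage of coupled codes over per-file codes. We have not proved that the coupled codes are order-optimal in this case, because the second bound of Theorem~\ref{t:conv} is only of order $1/\eta$.
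\end{Remark}

\section{Conclusions}\label{s:concl}

We determined the order of the minimum download delay for nearly full caches when the list of storage nodes is updated periodically, departures are discovered by contact, and each contact has a setup time. For a large library and a slow BS, the delay grows as the inverse of the gap to storage capacity. MDS-coded caching is order-optimal among per-file codes, but its delay grows at least as the inverse square of the gap. Coupling the codes of different files removes this loss with an arbitrarily small increase in D2D traffic.

The results are asymptotic. We did not optimize the constants or the field size, and we make no claim about small clusters such as those simulated in \cite{PiGr17}. The optimal order remains open for $R\ll\eps^{-3}$ and for a requester that knows the available nodes. It is also open whether the constant in \eqref{e:conv} must depend on $M$.

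\appendices

\section{Proof of Lemma~\ref{l:rank}}\label{a:rank}

We choose the maps from the leaves upward. For a leaf, the claim is the MDS property. Consider a level-$j$ group with $j\ge1$, and let $G_1,\dots,G_8$ be the $K_{j-1}\times K_j$ matrices that produce the messages of its children. Fix a set of code symbols. By induction, the symbols under child $a$ span the row space of a matrix $U_a$ with $r_a$ independent rows. As functions of the message of the group, all these symbols together span the row space of the $Y\times K_j$ matrix obtained by stacking $U_1G_1,\dots,U_8G_8$.

Each $U_a$ has full row rank, so the stacked matrix takes every possible value as the $G_a$ vary. Hence one of its minors of order $\min\{Y,K_j\}$ is a nonzero polynomial of degree at most $K_j$ in the entries of the $G_a$. There are finitely many sets of code symbols. Over a field larger than the sum of the degrees of the corresponding minors, their product is nonzero at some point, and we choose the $G_a$ accordingly.

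\section{Proof of Lemma~\ref{l:fail}}\label{a:fail}

We use the lower-tail inequality for self-bounding functions from \cite{BLM00}, in the following form. If the members of a finite family of vectors are kept independently and $Y$ is the rank of those kept, then
\begin{equation}\label{e:blm}
\Pr\{Y\le\E\{Y\}-t\}\le\exp\Big(-\frac{t^2}{2\E\{Y\}}\Big),\qquad t\ge0 .
\end{equation}
The rank is self-bounding because removing one vector lowers it by at most one, and at most $Y$ vectors have this effect.

Let $Y_j$ and $r_j$ denote the values of $Y$ and $r$ for a level-$j$ group. Inequality \eqref{e:blm} applies to the binomial variable $Y_0$. It also applies for $j\ge1$, because by Lemma~\ref{l:rank}, $Y_j$ is the rank of the available symbols viewed as functions on the direct sum of the message spaces of the children.

Each $Y_j$ is nondecreasing in the set of available symbols. By \eqref{e:mean}, we may therefore lower the probability of availability until a leaf has exactly $k(1+2u_{j^*})$ available symbols on average.

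\textit{Levels below $j^*$.}
Let $j<j^*$, and let $X\ge Y_j$ be the number of available symbols under a level-$j$ group. It is binomial, and since $u_j\ge4u_{j^*}$, its mean is at most $N_j+g_j/2\le2N_j$. Take $t=u_j/8$. From $y^+\le e^{ty}/t$ and $\E\{e^{tX}\}\le e^{(t+t^2)\E\{X\}}$, we get
\begin{equation}\nonumber
w_j\triangleq\E\{(Y_j-K_j)^+\}\le\frac1t\,e^{-tg_j/2+2N_jt^2}=N_j\,\frac{8u_j}{A_j}\,e^{-A_j/32}.
\end{equation}
With $h=j^*-j$, \eqref{e:par} gives $u_j=4^hu_{j^*}$ and $A_j\ge32\cdot2^h$. Hence
\begin{equation}\nonumber
\sum_{j<j^*}\frac{w_j}{N_j}\le u_{j^*}\sum_{h\ge1}2^{h-2}e^{-2^h}\le\frac{u_{j^*}}2 .
\end{equation}
The value $Y_{j^*}$ equals the number of available symbols under the group, minus the excess $(Y-K_j)^+$ of each of its $N_{j^*}/N_j$ subgroups at each level $j<j^*$. Consequently,
\begin{equation}\label{e:ind}
\E\{Y_j\}\ge N_j+\tfrac32g_j
\end{equation}
holds for $j=j^*$.

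\textit{Levels from $j^*$ upward.}
Suppose that \eqref{e:ind} holds for some $j$. For $0\le a\le m$, the function $(m-a)^2/(2m)$ is increasing in $m$. Since $N_j+\frac32g_j\le2N_j$, \eqref{e:blm} implies
\begin{equation}\label{e:tail}
\Pr\{Y_j\le K_j-t\}\le\exp\Big(-\frac{(g_j/2+t)^2}{4N_j}\Big),\qquad t\ge0 .
\end{equation}
For $t=0$, the right side is $e^{-A_j/16}\le\exp(-2\cdot2^{|j-J|})$, which is the claim for level $j$. Integrating \eqref{e:tail} over $t$ gives
\begin{equation}\nonumber
\E\{(K_j-Y_j)^+\}\le\int_0^\infty e^{-g_jt/(4N_j)}\,dt=\frac{4g_j}{A_j}\le\frac{g_j}8 .
\end{equation}
Therefore $\E\{Y_{j+1}\}=8\,\E\{r_j\}\ge N_{j+1}+7g_j$. As $g_{j+1}\le4g_j$, this is at least $N_{j+1}+\frac32g_{j+1}$, and the lemma follows by induction.

\section{Proof of Theorem~\ref{t:perfile}}\label{a:perfile}

Let node $v$ store $a_{i,v}B$ bits of file $i$, so that $\sum_ia_{i,v}\le M$, and write $a_i(T)=\sum_{v\in T}a_{i,v}$. If $T\subseteq S$ is the set of successfully contacted nodes, the independence of the files implies
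\begin{equation}\label{e:short}
\ell/B\ge(1-a_i(T))^+\ge(1-a_i(S))^+ .
\end{equation}
Let $I=[\Delta-\eps/\mu,\Delta]\subseteq[\Delta/2,\Delta]$. The age falls in $I$ with probability $\omega=\eps/(\mu\Delta)$. We may assume that $\bar\delta\le\min\{\omega\eps,1/8\}$, since otherwise \eqref{e:perfile} is immediate. In particular, $\bar L>0$.

\textit{A typical file.}
Let $m_i=\theta p_\Delta a_i([n])$. The average of $m_i$ over the files is at most $1/(1-\eps)\le1+2\eps$. For $s\in I$, \eqref{e:short} and Jensen's inequality give
\begin{equation}\nonumber
\delta_i(s)\ge(1-m_ie^\eps)^+\ge(1-\eps-m_i)^+ .
\end{equation}
The average of $(1-\eps-m_i)^+$ is thus at most $\bar\delta/\omega\le\eps$, and so the average of $(m_i-1+\eps)^+$ is at most $4\eps$. By Markov's inequality, some file satisfies
\begin{equation}\nonumber
m_i\le1+15\eps,\qquad\bar L_i\le4\bar L,\qquad\bar\delta_i\le4\bar\delta .
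\end{equation}
We fix this file.

\textit{Large pieces.}
Let $\mathcal V=\{v:a_{i,v}\ge1/(16\bar L)\}$. Averaged over the age, $\E\{a_i(T)\}\ge1-\bar\delta_i\ge1/2$. Nodes outside $\mathcal V$ contribute at most $\bar L_i/(16\bar L)\le1/4$ to this mean. Since $T\subseteq\Lambda$, it follows that $\theta a_i(\mathcal V)\ge1/4$. For $s\in I$ and $\pi=\theta p_s$, we thus have
\begin{equation}\nonumber
\pi a_i(\mathcal V)\ge\frac{e^{-\mu\Delta}}4,\qquad
\pi a_i([n])\le(1+15\eps)e^\eps\le1+17\eps,\qquad
\pi|\mathcal V|\le32\bar L .
\end{equation}

\textit{Change of measure.}
Let $P$ be the law of $S$ at age $s\in I$. Let $P'$ be the law under which the nodes of $\mathcal V$ are instead available with probability $(1-\beta)\pi$, where $\beta=72e^{\mu\Delta}\eps\le1$. Under $P'$, the mean of $a_i(S)$ is at most $1+17\eps-18\eps=1-\eps$. Hence $X=(1-a_i(S))^+\in[0,1]$ has mean at least $\eps$ under $P'$. By the Cauchy--Schwarz inequality and \eqref{e:short},
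\begin{equation}\nonumber
\eps^2\le\E_P\{X^2\}\,\E_P\Big\{\Big(\frac{dP'}{dP}\Big)^2\Big\}
\le\delta_i(s)\Big(1+\frac{\beta^2\pi}{1-\pi}\Big)^{|\mathcal V|}
\le\delta_i(s)\,e^{c\,\eps^2\bar L},
\end{equation}
where $c=32\cdot72^2e^{2\mu\Delta}/(1-e^{-\mu\Delta/2})$. Integrating over $s\in I$ yields $4\bar\delta\ge\bar\delta_i\ge\omega\eps^2e^{-c\eps^2\bar L}$, which is \eqref{e:perfile}.

\section{Proof of Theorem~\ref{t:main}}\label{a:main}

Take $\eps_0=\min\{256^{-3},\,\mu\Delta/2,\,e^{-\mu\Delta}/72\}$. By \eqref{e:T}, each lower bound follows from a lower bound on $\bar L+R\bar\delta$.

\textit{Part 1, lower bound.}
Let $\gamma=\gamma(e^{-\mu\Delta/2})$ and $I=[\Delta-\eps/\mu,\Delta]$. For $s\in I$, we have $\gamma\le\gamma(\theta p_s)$, and $\eps_s\le2\eps$ by \eqref{e:gap}. If $\delta(s)\ge\gamma\eps/5$, then $R\delta(s)\ge\gamma/(5\eps^2)$. Otherwise $\eta<3\eps<1/4$, and Theorem~\ref{t:conv} gives
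\begin{equation}\nonumber
L(s)\ge\frac{\gamma\,(e^{\mu\Delta/2}-1)}{288\,\eps^2}.
\end{equation}
The age lies in $I$ with probability $\eps/(\mu\Delta)$, so $\bar L+R\bar\delta$ is at least a constant times $1/\eps$.

\textit{Part 1, upper bound.}
Theorem~\ref{t:ach} with $\alpha=8$ and $\delta_0=1/R$ gives
\begin{equation}\nonumber
\TDW\le\frac{8c\,t_0}{\eps}+\Big(1+\frac c8\Big)\td+t_0 .
\end{equation}

\textit{Part 2, lower bound.}
Let $c$ be the constant of Theorem~\ref{t:perfile}. Either $\bar L\ge(\ln R)/(12c\,\eps^2)$, or \eqref{e:perfile} and $R^{5/6}\ge\eps^{-5}$ give
\begin{equation}\nonumber
R\bar\delta\ge\frac{\eps^3R^{11/12}}{4\mu\Delta}\ge\frac{R^{1/12}}{4\mu\Delta\,\eps^2}\ge\frac{\ln R}{48\mu\Delta\,\eps^2}.
\end{equation}

\textit{Part 2, upper bound.}
Let $k=\lceil16\eps^{-2}\ln R\rceil$ and $n_1=\lfloor nMk/F\rfloor\le n$. Encode each file with an $(n_1,k)$ MDS code and deal the symbols to the nodes cyclically. The requester contacts the listed holders until it has $k$ symbols, and otherwise obtains the file from the BS. This takes at most $n_1\theta\le2ke^{\mu\Delta}$ contacts on average and at most one file of D2D traffic. At every age, the number of available symbols is binomial with mean at least $k/(1-\eps)-1\ge k(1+\eps/2)$. By \eqref{e:blm}, it is smaller than $k$ with probability at most $e^{-k\eps^2/16}\le1/R$. Hence $\TDW\le2ke^{\mu\Delta}t_0+\td+t_0$, which completes the proof.

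\end{document}
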